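\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\tD}{\tilde D}
\newcommand{\tV}{\tilde V}
\newcommand{\hmu}{\hat\mu}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Sharp Smoothness Threshold for Efficient Instrumental Variable Estimation in Accelerated Failure Time Models with Nonparametric Confounder Effects and Exposure-Dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables (IVs) allow the effect of an exposure on a survival time to be estimated despite unmeasured confounding. Zhuang, Zhou, Zhou and Li (2025) showed that a censored two-stage least squares (cTSLS) estimator is asymptotically normal in the accelerated failure time model. Their result needs independent censoring, follow-up that covers all event times, and linear confounder effects. This paper removes all three requirements. The instrument need only be valid given $d$ observed confounders, which may change the whole joint distribution of the errors. Censoring may depend on the exposure, instrument and confounders, with no model, smoothness or positivity condition. Suppose that the error hazards have H\"older exponents $s_1,\dots,s_d$ in the confounders and $s_0$ in the first-stage error. If $\sum_j1/s_j<2$, we construct a root-$n$ asymptotically normal estimator that attains the semiparametric efficiency bound. If $\sum_j1/s_j>2$, every estimator fails to be root-$n$ consistent at some fixed distribution in the model. We also give a consistent variance estimator, confidence sets that remain valid under weak instruments, and conditions under which the asymptotic variance is strictly below that of cTSLS.
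\end{abstract}

\textbf{keywords}: instrumental variable (IV) analysis, censored data, limited follow-up, semiparametric efficiency, smoothness threshold.

\section{Introduction}

Unmeasured confounding and measurement error bias regression estimates of exposure effects, and instrumental variable (IV) methods are the standard remedy. For time-to-event outcomes, the accelerated failure time (AFT) model is a natural setting for them because it is linear in the log event time. Rank-based IV procedures for this model were developed by \citet{rt91} and \citet{huling}. More recently, \citet{zzzl} combined two-stage least squares with the synthetic outcome of \citet{leurgans}. Their Theorem~1, which builds on \citet{lyz}, states that the resulting cTSLS estimator is asymptotically normal, conditional on its weights and under regularity conditions that are left unspecified.

That theorem has three substantive limitations. The censoring time must be independent of the outcome and the covariates. Follow-up must cover the whole support of the event time. The observed confounders must act linearly. Augmented inverse probability weighting \citep{bu25,bu26} accommodates covariate-dependent censoring, as well as many invalid instruments, which we do not consider. It requires, however, a positivity condition and an estimate of the conditional censoring distribution.

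Another line of work conditions on the first-stage error as a control variable. It includes quantile methods \citep{bp07,cfk15}, pairwise differencing \citep{ahp07} and parametric survival models \citep{willems}. \citet{cw20} avoid a first-stage model when the censoring point is fixed, and \citet{survey} survey the area. For exogenous regressors, efficient rank estimation in the AFT model is classical \citep{rw88,tsiatis,ly91}, and \citet{okuno} treat an additive nonparametric confounder effect. To our knowledge, no existing result determines when root-$n$ estimation is possible if the exposure is endogenous, the error distribution depends nonparametrically on the confounders, and the conditional censoring distribution is unrestricted.

This paper answers that question, apart from one boundary case. We regress the instruments on local polynomials in the confounders and the first-stage residual, separately within each risk set, and sum the weighted residuals over the observed events. The censoring distribution is never estimated. The estimator is asymptotically normal (Theorem~\ref{thm:main}) and efficient (Theorem~\ref{thm:eff}) above an explicit smoothness threshold. Below the threshold no estimator is root-$n$ consistent throughout the model (Theorem~\ref{thm:low}). With a common exponent $s$, the threshold is $s=(d+1)/2$.

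Several ingredients are borrowed. Least squares within risk sets comes from additive hazards regression \citep{ms94}, and undersmoothed series adjustment from \citet{dn94}. The pilot estimator uses indicator moments in the manner of \citet{dl04}, together with the monotonicity of Gehan's statistic \citep{fr94}. The final step uses Le Cam's discretization and sample splitting as in \citet{bickel} and \citet{schick}. The lower bound adapts the paired perturbations of \citet{robins09} and the flat-topped bumps of \citet{kennedy}. That a finite information bound can be unattainable was shown in other models by \citet{rb90}.

Section~\ref{sec:method} states the model, reviews cTSLS, and presents the estimator and its properties. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Method}\label{sec:method}

\subsection{Notation and preliminaries}

\subsubsection{Model Formulation and Assumptions}

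Let $Y$ be the log event time, $X$ the measured exposure and $Z$ the vector of instruments. We divide the observed confounders into a part $\tD$ that is modeled linearly and a part $D\in\R^d$ that is not. Either part may be empty. With $V=(Z^\top,\tD^\top)^\top\in\R^p$, the model is
\begin{equation}\label{eq:model}
X=\alpha^\top V+\epsilon_1,\qquad Y=\beta_1X+\beta_2^\top\tD+\epsilon_2 .
\end{equation}
The errors absorb the intercepts, the measurement error, and the effects of $D$ and of the unobserved confounders $U$. The parameter is $\theta=(\alpha,\beta_1,\beta_2)$, and $\beta_1$ is the causal effect. We observe $n$ independent copies of $O=(\tilde Y,\delta,X,V,D)$. Here $\tilde Y=\min(Y,C)$, $\delta=\one\{Y\le C\}$, and $C\in(-\infty,\infty]$ is the log censoring time.

The reduced form of \eqref{eq:model} is
\[
X=\alpha^\top V+e,\qquad Y=\gamma^\top V+\xi,
\]
where $e=\epsilon_1$, $\xi=\epsilon_2+\beta_1\epsilon_1$ and $\gamma=\beta_1\alpha+(0^\top,\beta_2^\top)^\top$. Write $\vt=\vt(\theta)=(\alpha,\gamma)$ and $J=\partial\vt/\partial\theta^\top$. We assume that $\vt$ is interior to a known compact set $\Theta$. The subscript $Z$ selects the coefficients of the instruments, so that $\gamma_Z=\beta_1\alpha_Z$.

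Let $f(u,t\mid D)$ be the conditional density of $(e,\xi)$. Let $\lambda_1(D,u)$ be the hazard of $e$ given $D$, and $\lambda_2(D,u,t)$ the hazard of $\xi$ given $D$ and $e=u$. Put $\nabla=(\partial_u,\partial_t)^\top$, $\ell=-\nabla\log f$ and $\phi_k=-\nabla\log\lambda_k$. We assume the following.
\begin{itemize}
\item[(A1)] $(\epsilon_1,\epsilon_2)\perp V\mid D$, and $\E\Var(V\mid D)$ is positive definite.
\item[(A2)] $C\perp Y\mid(X,V,D)$.
\item[(A3)] The functions $f,\lambda_1,\lambda_2$ are positive and continuous, $\ell,\phi_1,\phi_2$ exist and are continuous, and $\E\{(1+|V|^2)(1+|\ell|^2)\}<\infty$.
\item[(A4)] There are exponents $s_0,\dots,s_d\ge1$ and a constant $c$ such that, for each $L\ge1$, the following are at most $H(L)=\exp(cL^c)$ on $[-L,L]^{d+2}$:
\begin{itemize}
\item $\lambda_k$, $1/\lambda_k$, $|\phi_k|$ and $|\ell|$;
\item the H\"older-$s_j$ norms of $\lambda_1$ and $\lambda_2$ as functions of the $j$th coordinate of $D$ alone;
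\item the H\"older-$s_0$ norm of $\lambda_2$ as a function of $u$ alone.
\end{itemize}
\end{itemize}
The H\"older-$s$ norm bounds the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constant of the highest of them, with exponent $s-\lceil s\rceil+1$. The quantity that governs our results is
\[
\sigma=\sum_{j=0}^d\frac1{s_j}.
\]

With $\tD$ empty, the independence in (A1) follows from the usual IV condition $Z\perp U\mid D$ when the idiosyncratic errors are independent of $(U,Z,D)$. No smoothness is imposed on the distribution of $(V,D)$ or on that of $C$ given $(X,V,D)$. Gaussian and finite Gaussian mixture errors with linear confounder effects, as in the simulations of \citet{zzzl}, satisfy (A3) and (A4) for all exponents.

\subsubsection{The Censored Two-Stage Least Squares (cTSLS) Method}\label{sec:ctsls}

Suppose that $C$ is independent of $(X,Y,V,D)$ with distribution function $G=1-\bar G$, and that $\mu_X=\E(X\mid V,D)$ and $\mu_Y=\E(Y\mid V,D)$ are affine. The cTSLS method performs two-stage least squares, with second-stage weights $\omega(V,D)$, on the Kaplan--Meier version of
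\[
Y^*=\tilde Y+\int_{-\infty}^{\tilde Y}\frac{G(t)}{\bar G(t)}\,dt .
\]
Theorem~1 of \citet{zzzl} gives the asymptotic covariance $\mathbf A^{-1}\mathbf B\mathbf A^{-\top}$, where $\mathbf A$ is minus the expected Jacobian of the estimating equations. Its entry for $\beta_1$ is $\E\psi^2$, with
\begin{equation}\label{eq:psi}
\psi=k_1(X-\mu_X)+k_2(Y^*-\mu_Y)+\int\chi(t)\,dM^C(t).
\end{equation}
Here $M^C$ is the censoring martingale and $\chi$ is a nonrandom function. The pair $(k_1,k_2)$, a function of $(V,D)$, is the $\beta_1$ row of
\[
\mathbf A^{-1}\operatorname{diag}\{(1,V^\top,D^\top)^\top,\ \omega\,(1,\mu_X,\tD^\top,D^\top)^\top\}.
\]

The follow-up requirement cannot be dropped for this estimator. If $C$ is a constant, then $Y^*=\min(Y,C)$. With one normal instrument, no covariates and unit weights, Stein's identity shows that cTSLS converges to $\beta_1P(\delta=1)$ instead of $\beta_1$.

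\subsection{Two-Stage Risk-Set Estimation for Right-Censored Data}

\subsubsection{The Efficient Score}

We treat both stages as survival problems. At a trial value of $\vt$, each has a conditioning variable $W$, a residual time $T$ and an event indicator:
\[
\begin{array}{llll}
\text{stage 1:}& W=D,& T=X-\alpha^\top V,&\text{indicator }1;\\
\text{stage 2:}& W=(D,X-\alpha^\top V),& T=\tilde Y-\gamma^\top V,&\text{indicator }\delta.
\end{array}
\]
In either stage, $x=(w,t)$ denotes a value of $(W,T)$. Thus $x=(D,u)$ in stage 1, where $u$ plays the role of time, and $x=(D,u,t)$ in stage 2. Let $N(t)$ count the observed event and let $R(t)=\one\{T\ge t\}$. At the true parameter, define for stage $k$
\[
dM_k=dN-R\lambda_k\,dt,\qquad m_k(w,t)=\E(V\mid W=w,\ T\ge t),
\]
and put
\begin{equation}\label{eq:S}
S=\sum_{k=1}^2\int\phi_k(W,t)\otimes\{V-m_k(W,t)\}\,dM_k(t),\qquad I=\E(SS^\top).
\end{equation}
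Appendix~\ref{app:score} shows that $S$ is the efficient score for $\vt$.

The functions $m_k$ are merely measurable, so no rate of convergence is available for estimating them. Instead, we make the residuals of $V$ exactly orthogonal, in every risk set, to a space that approximates $\lambda_k$ within $o(n^{-1/2})$.

\subsubsection{Risk-Set Estimator}

Suppose $\sigma<2$. Fix $\rho\in(1/2,1/\sigma)$ and set
\[
\eta=\tfrac14\min\{1-\rho\sigma,\ \rho/s_0,\dots,\rho/s_d\},\qquad L=\lceil\log\log n\rceil .
\]
Let $h_j$, $h_*$ and $\tau$ be the largest integer powers of $2$ not exceeding $n^{-\rho/s_j}$, $n^{-\eta}$ and $n^{-\eta/4}$, respectively. Let $B_n$ be the set of $x$ with all coordinates in $[-L,L)$. Divide its $w$-range into dyadic \emph{cells}, with side $h_j$ in the $j$th coordinate of $D$ and, in stage 2, side $h_0$ in $u$. Divide $B_n$ into \emph{bricks}, each the product of a cell and a dyadic time interval of length $h_*$. There are at most $n^{1-4\eta+o(1)}$ cells and $n^{1-3\eta+o(1)}$ bricks.

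Given a subsample and a bound $K$, retain the subjects with $|V_i|\le K$. For each cell and each $t$, take the retained subjects with $W_i$ in the cell and $T_i\ge t$. Regress their $V_i$ by least squares on the tensor-product polynomials in $W_i$ of degree less than $s_j$ in the coordinate with exponent $s_j$. The residuals $\tV_i(t)$ are well defined even if the design is singular. For a weight $\omega$ that is constant on bricks and zero outside $B_n$, put
\begin{equation}\label{eq:U}
\mathcal U(\vt;\omega,K)=\sum_i\int\omega(W_i,t)\otimes\tV_i(t)\,dN_i(t).
\end{equation}

\emph{Pilot criterion.} Enumerate as $(B^l,K^l)$, $l\ge1$, all pairs of a positive integer $K^l$ and a bounded half-open box $B^l$ with dyadic endpoints, in either stage. Split the sample into a fixed number $n_0>p/\eta$ of groups of nearly equal size. Define
\[
\mathcal C(\vt)=\max_{\text{groups}}\ \sum_l2^{-l}\,|\mathcal U(\vt;\one_{B^l},K^l)|,
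\]
where the sum is over those $l$ for which $B^l$ is a union of bricks and $K^l\le L$.

\emph{Estimated weights.} In a training sample restricted to $|V_i|\le L$, let $\hat\lambda$ on each brick be the number of events divided by the total time at risk. Call a brick \emph{reliable} if it contains at least $n^{2\eta}$ events. Let $\nabla_\tau$ denote the vector of forward difference quotients in $u$ and $t$ with step $\tau$; in stage 1 its second component is zero. Set $\hat\phi(x)=-\nabla_\tau\log\hat\lambda(x)$ if all the points involved lie in reliable bricks, and $\hat\phi(x)=0$ otherwise.

\begin{algorithm}[ht]
\caption{Two-Stage Risk-Set Estimation Procedure}\label{alg}
\begin{algorithmic}[1]
\State Let $\tilde\vt$ minimize $\mathcal C$ over $\Theta\cap n^{-1/2}\mathbb Z^{2p}$.
\State Split the sample in two. For each stage and each half, compute $\mathcal U(\tilde\vt;\hat\phi,L)$, with $\hat\phi$ trained at $\tilde\vt$ on the other half. Let $\hat S(\tilde\vt)$ be the sum of these four statistics.
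\State Let $\hat I(\tilde\vt)$ be $n^{-1}$ times the sum of the outer products of the individual terms $\hat\phi(W_i,T_i)\otimes\tV_i(T_i)$ of $\hat S(\tilde\vt)$.
\State Set $\hat\vt=(\hat\alpha,\hat\gamma)=\tilde\vt+n^{-1}\hat I^{-1}\hat S$.
\State Set $\bar\beta_1=\hat\alpha_Z^\top\hat\gamma_Z/|\hat\alpha_Z|^2$, $\bar\beta_2=\hat\gamma_{\tD}-\bar\beta_1\hat\alpha_{\tD}$, $\bar\theta=(\hat\alpha,\bar\beta_1,\bar\beta_2)$ and $\hat J=J(\bar\theta)$.
\State \textbf{Output:} $\hat\theta=\bar\theta+(\hat J^\top\hat I\hat J)^{-1}\hat J^\top\hat I\{\hat\vt-\vt(\bar\theta)\}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} defines the estimator. With one instrument, $\hat\beta_1$ is the ratio $\hat\gamma_Z/\hat\alpha_Z$.

\subsubsection{Asymptotic Property and Inference}

To cover weak instruments, we let the true value be a sequence $\vt_n$ converging to an interior point $\vt_0$ of $\Theta$. The density $f$, the law of $(V,D)$ and the conditional law of $C$ stay fixed, and $I$ is evaluated at $\vt_0$. The first lemma linearizes the estimating function. The second shows that the pilot lies where the linearization applies.

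\begin{lemma}\label{lem:lin}
Assume (A1)--(A4) with $\sigma<2$. Then $\mathcal Z_n=n^{-1/2}\hat S(\vt_n)\xrightarrow{d}\mathcal N(0,I)$. If $\vt_n\equiv\vt_0$, then $\mathcal Z_n=n^{-1/2}\sum_iS_i+o_p(1)$. For every nonrandom $\vt_n'=\vt_n+O(n^{-1/2})$,
\[
n^{-1/2}\hat S(\vt_n')=\mathcal Z_n-I\sqrt n(\vt_n'-\vt_n)+o_p(1),\qquad\hat I(\vt_n')\xrightarrow{p}I .
\]
\end{lemma}

\begin{lemma}\label{lem:pilot}
Under the same assumptions, $\tilde\vt-\vt_n=O_p(n^{-1/2})$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:lin} and~\ref{app:pilot}. They yield the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) with $\sum_{j=0}^d1/s_j<2$. Then $I$ is positive definite, $\hat I\xrightarrow{p}I$, and $\sqrt n(\hat\vt-\vt_n)\xrightarrow{d}\mathcal N(0,I^{-1})$. If the true value is a fixed $\theta_0$ with $\alpha_Z\ne0$, then
\[
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Sigma J^\top S_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\Sigma),\qquad\Sigma=(J^\top IJ)^{-1}.
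\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The limit is unconditional and accounts for estimation of the weights. The next result shows that $\Sigma$ cannot be improved.

\begin{theorem}\label{thm:eff}
Assume the conditions of Theorem~\ref{thm:main}, with $\alpha_Z\ne0$.
\begin{itemize}
\item[(a)] The estimator $\hat\theta$ is regular, and $\Sigma$ is the semiparametric efficiency bound in the model (A1)--(A4).
\item[(b)] Suppose also that the setting of Section~\ref{sec:ctsls} holds, that $\bar G>0$ on $\R$, and that the errors have finite variances. Suppose that the three terms of \eqref{eq:psi} are square integrable, the last as a martingale, and that $\E(k_1\mid D)=\E(k_2\mid D)=0$. Then $\Sigma_{\beta_1\beta_1}\le\E\psi^2$, with strict inequality whenever $P(C<\infty)>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The condition on $(k_1,k_2)$ says that cTSLS is insensitive, to first order, to nonlinear effects of $D$. It holds for all weights when $d=0$, that is, when the errors are independent of the instruments and the observed confounders. It also holds for unit weights when $\E(V\mid D)$ is affine.

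\subsubsection{Variance Estimation}

Define the matrix $P_b$ by $P_b\vt=\gamma_Z-b\alpha_Z$. In the manner of \citet{ar49}, put
\[
\mathrm{AR}(b)=n(P_b\hat\vt)^\top(P_b\hat I^{-1}P_b^\top)^{-1}P_b\hat\vt .
\]

\begin{corollary}\label{cor}
Assume (A1)--(A4) with $\sigma<2$. If $\alpha_Z\ne0$, then $(\hat J^\top\hat I\hat J)^{-1}\xrightarrow{p}\Sigma$. The coverage probability of $\{b:\mathrm{AR}(b)\le\chi^2_{\dim Z,1-a}\}$ for $\beta_1$ tends to $1-a$ uniformly over every compact set of $\theta$ on which $\vt(\theta)$ is interior to $\Theta$. This set may contain points with $\alpha_Z=0$.
\end{corollary}

\subsection{Sharpness of the Smoothness Threshold}

The matrix $I$ is positive definite whatever the value of $\sigma$. Nevertheless, root-$n$ estimation breaks down when $\sigma>2$. Take $V=Z$ scalar, and let the interior of $\Theta$ contain $\{1\}\times[-1,1]$.

\begin{theorem}\label{thm:low}
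Let $s_0,\dots,s_d\ge1$ satisfy $\sigma>2$, and let $\max\{1/4,\,2/(2+\sigma)\}<b<1/2$. For every sequence of estimators $\check\beta_n$ there is a distribution, not depending on $n$, that satisfies (A1)--(A4) with $\alpha=1$ and under which $\check\beta_n-\beta_1$ is not $o_p(n^{-b})$. In particular, no estimator is root-$n$ consistent at every distribution in the model.
\end{theorem}

The proof is in Appendix~\ref{app:low}. Theorems~\ref{thm:main} and~\ref{thm:low} both concern fixed distributions, so the threshold is sharp in the same sense on both sides. The term $1/s_0$ enters the lower bound through censoring that depends on the exposure.

\section{Discussion}\label{sec:disc}

We have shown that efficient IV inference in the AFT model does not require independent censoring, complete follow-up or linear confounder effects. In their place we assume that the conditional error distribution is smooth. The argument of \citet{zzzl} uses only conditional means, so the two sets of assumptions are not nested. Theorem~\ref{thm:low} shows that the smoothness requirement cannot be lowered in our model, except possibly at $\sigma=2$, which remains open.

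Other limitations remain. The first stage is additive in $V$ with a continuous error, which excludes binary exposures. The tuning uses lower bounds on the exponents $s_j$. The pilot is a grid search and the tuning sequences were chosen for the proofs, so we make no claim about computing time or finite-sample performance. A fast pilot and data-driven tuning are natural next steps.

\begin{thebibliography}{99}\small
\bibitem[Andersen et~al.(1993)]{abgk} Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Anderson and Rubin(1949)]{ar49} Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
\bibitem[Aradillas-Lopez et~al.(2007)]{ahp07} Aradillas-Lopez, A., Honor\'e, B.~E. and Powell, J.~L. (2007). Pairwise difference estimation with nonparametric control variables. \emph{Internat. Econom. Rev.} 48, 1119--1158.
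\bibitem[Bickel(1982)]{bickel} Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Blundell and Powell(2007)]{bp07} Blundell, R. and Powell, J.~L. (2007). Censored regression quantiles with endogenous regressors. \emph{J. Econometrics} 141, 65--83.
\bibitem[Bu et~al.(2025)]{bu25} Bu, Q., Su, W., Zhao, X. and Liu, Z. (2025). Semiparametric causal inference for right-censored outcomes with many weak invalid instruments. arXiv:2509.13176.
\bibitem[Bu et~al.(2026)]{bu26} Bu, Q., Su, W., Zhang, X., Zhao, X. and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.
\bibitem[Chen and Wang(2020)]{cw20} Chen, S. and Wang, Q. (2020). Semiparametric estimation of a censored regression model with endogeneity. \emph{J. Econometrics} 215, 239--256.
\bibitem[Chernozhukov et~al.(2015)]{cfk15} Chernozhukov, V., Fern\'andez-Val, I. and Kowalski, A. (2015). Quantile regression with censoring and endogeneity. \emph{J. Econometrics} 186, 201--221.
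\bibitem[Dom\'inguez and Lobato(2004)]{dl04} Dom\'inguez, M.~A. and Lobato, I.~N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
\bibitem[Donald and Newey(1994)]{dn94} Donald, S.~G. and Newey, W.~K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.
\bibitem[Efron and Johnstone(1990)]{ej90} Efron, B. and Johnstone, I.~M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.
\bibitem[Fygenson and Ritov(1994)]{fr94} Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 732--746.
\bibitem[Huling et~al.(2019)]{huling} Huling, J.~D., Yu, M. and O'Malley, A.~J. (2019). Instrumental variable based estimation under the semiparametric accelerated failure time model. \emph{Biometrics} 75, 516--527.
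\bibitem[Kennedy et~al.(2024)]{kennedy} Kennedy, E.~H., Balakrishnan, S., Robins, J.~M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 793--816.
\bibitem[Lai and Ying(1991)]{ly91} Lai, T.~L. and Ying, Z. (1991). Rank regression methods for left-truncated and right-censored data. \emph{Ann. Statist.} 19, 531--556.
\bibitem[Lai et~al.(1995)]{lyz} Lai, T.~L., Ying, Z. and Zheng, Z. (1995). Asymptotic normality of a class of adaptive statistics with applications to synthetic data methods for censored regression. \emph{J. Multivariate Anal.} 52, 259--279.
\bibitem[Leurgans(1987)]{leurgans} Leurgans, S. (1987). Linear models, random censoring and synthetic data. \emph{Biometrika} 74, 301--309.
\bibitem[McKeague and Sasieni(1994)]{ms94} McKeague, I.~W. and Sasieni, P.~D. (1994). A partly parametric additive risk model. \emph{Biometrika} 81, 501--514.
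\bibitem[Okuno et~al.(2026)]{okuno} Okuno, T., Zheng, S., Chau, B., Li, G., Zhou, J.~J. and Zhou, H. (2026). Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841.
\bibitem[Ritov and Bickel(1990)]{rb90} Ritov, Y. and Bickel, P.~J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\bibitem[Ritov and Wellner(1988)]{rw88} Ritov, Y. and Wellner, J.~A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.
\bibitem[Robins et~al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[Robins and Tsiatis(1991)]{rt91} Robins, J.~M. and Tsiatis, A.~A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Comm. Statist. Theory Methods} 20, 2609--2631.
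\bibitem[Schick(1986)]{schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\bibitem[Shukla et~al.(2026)]{survey} Shukla, S., Shalabh and Dhar, S.~S. (2026). Censored regression models with endogeneity: a survey. arXiv:2611.28835.
\bibitem[Tsiatis(1990)]{tsiatis} Tsiatis, A.~A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Willems et~al.(2024)]{willems} Willems, I., Rutten, S., Crommen, G. and Van Keilegom, I. (2024). A flexible control function approach for survival data subject to different types of censoring. arXiv:2403.11860.
\bibitem[Zhuang et~al.(2025)]{zzzl} Zhuang, Z., Zhou, H., Zhou, J. and Li, G. (2025). Two-stage least squares instrumental variable estimation for semiparametric accelerated failure time models with right-censored data. arXiv:2509.10905.
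\end{thebibliography}

\section*{Appendices}
\begin{appendices}

We use three standard facts about counting processes with continuous compensators \citep[Chapter~II]{abgk}. The first is the isometry for martingale integrals. The second is Lenglart's inequality, $P(A>a)\le c/a+P(\tilde A>c)$, where $A$ is the terminal value of an increasing process or squared martingale started at zero, and $\tilde A$ is that of its compensator. The third is that a counting process can be represented as a unit Poisson process evaluated at its compensator.

\section{Derivation of the Efficient Score}\label{app:score}

If $T$ has a continuous distribution with uncensored counting-process martingale $M^\circ$, and $\E g(T)^2<\infty$, then
\[
g(T)-\E g(T)=\int\big[g(t)-\E\{g(T)\mid T>t\}\big]\,dM^\circ(t).
\]
Moreover, the integrand evaluated at $T$ has second moment $\Var g(T)$ \citep{rw88,ej90}. Apply this to $\xi$ given $(D,e)$, and then to $e$ given $D$. Every square-integrable $g(D,e,\xi)$ with $\E(g\mid D)=0$ can thus be written as $\sum_k\int c_k(x)\,dM_k^\circ$. By (A1), (A2) and optional stopping,
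\begin{equation}\label{eq:nuis}
\E(g\mid O)=\sum_k\int c_k(x)\,dM_k .
\end{equation}

Let $f_1$ be the conditional density of $e$, let $f_2=f$, and put $\bar F_k=f_k/\lambda_k$. Since $\nabla f(\cdot\mid D)$ is integrable, $\E(\ell\mid D)=0$ and
\[
\E(\ell\mid D,e=u,\xi>t)=-\nabla\log\bar F_2,\qquad\E(\ell\mid D,e=u)=-\nabla\log f_1,
\]
while $\E(\ell\mid D,e>u)=-\nabla\log\bar F_1$. Hence $g=\ell$ has $c_k=\phi_k$. It follows that $\sum_k\E(|\phi_k|^2\mid D)=\E(|\ell|^2\mid D)$, and so
\begin{equation}\label{eq:mom}
\E\{|V|^2(1+|\phi_k|^2)\}<\infty .
\end{equation}

By (A3), the model for the complete data $(X,Y,V,D,C)$ is differentiable in quadratic mean in $\vt$, with score $\ell\otimes V$. This property passes to $O$, and scores are replaced by their conditional expectations \citep[Lemma~25.34]{vdv}. The observed score for $\vt$ is therefore
\[
\dot\ell=\sum_k\int\phi_k\otimes V\,dM_k .
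\]

Next, $S$ is orthogonal to all nuisance scores. It is orthogonal to \eqref{eq:nuis} by the isometry, the definition of $m_k$, and the fact that stage-2 integrals have mean zero given $(X,V,D)$. It is orthogonal to the scores for the law of $(V,D)$ because $\E(S\mid V,D)=0$. It is orthogonal to the censoring scores because $\E(S\mid C,X,V,D)$ does not depend on $C$.

Finally, for $c_k\in C_c^\infty$, the hazards $\lambda_k\exp(ac_k)$ define a path, indexed by $a$, within (A1)--(A4). Indeed, $\log f$ changes by a bounded function with bounded continuous gradient, and it does so smoothly in $a$. The observed score of this path is $\sum_k\int c_k\,dM_k$. By \eqref{eq:mom} and Jensen's inequality, $\phi_k\otimes m_k$ is square integrable over the observed events, and $C_c^\infty$ is dense in that $L^2$ space. Thus $\dot\ell-S=\sum_k\int\phi_k\otimes m_k\,dM_k$ is an $L^2$ limit of such scores. This proves that $S$ is the efficient score for $\vt$, and $J^\top S$ that for $\theta$.

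\section{Properties of the Risk-Set Statistic}\label{app:prop}

Fix a stage and omit its index where possible. Let the true value be $\vt_n\to\vt_0$ and the nonrandom trial value be $\vt_n'\to\vt_0'$. Let the subsample have size $n'\asymp n$. Let the bound $K_n$ be either a constant $K$ or equal to $L$; in the second case put $K=\infty$. Write $\Delta=\vt_n'-\vt_n$, and let $\Delta(v)$ be the translation that adds $(\Delta_\alpha^\top v,\Delta_\gamma^\top v)$ to $(u,t)$. Note that $H(L+1)=n^{o(1)}$.

Use the filtration generated by the counting processes, the training sample, and the initial information $(V_i,D_i)$ in stage 1 or $(X_i,V_i,D_i,C_i)$ in stage 2. By (A1) and (A2), $N_i$ has intensity $R_i(t)\lambda^\Delta(W_i,t,V_i)$, where
\[
\lambda^\Delta(x,v)=\lambda\{x+\Delta(v)\}.
\]
Let $M_i$ be the associated martingale. The residuals $\tV_i(t)$ are predictable. Define a random measure by
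\[
\int g\,d\hmu=\frac1{n'}\sum_{i:\,|V_i|\le K_n}\int g(W_i,t,V_i)R_i(t)\,dt .
\]
Then $\mathcal U=\mathsf M+\mathsf A+\mathsf B$, where
\begin{equation}\label{eq:dec}
\mathsf M=\sum_i\int\omega\otimes\tV_i\,dM_i,\quad
\mathsf A=n'\!\int\omega\otimes\tV\,(\lambda^\Delta-\lambda)\,d\hmu,\quad
\mathsf B=n'\!\int\omega\otimes\tV\,\lambda\,d\hmu .
\end{equation}

\emph{The bias term.} On each cell, interpolate $\lambda(\cdot,t)$ at $\lceil s_j\rceil$ equally spaced nodes in each coordinate, one coordinate at a time. Each of these operators is bounded in the supremum norm, so the error is $O\{H(L)\sum_jh_j^{s_j}\}=n^{-\rho+o(1)}$. The interpolant is orthogonal to the residuals in every risk set. Also $\sum_i|\tV_i(t)|R_i(t)\le n'K_n$, because projection does not increase sums of squares. For $K_n\le L$ this gives the deterministic bound
\begin{equation}\label{eq:bias}
|\mathsf B|\le n^{1-\rho+o(1)}\sup|\omega| .
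\end{equation}

\emph{The mean measure.} Let $\nu$ be the product of the law of $(V,D)$ and Lebesgue measure on the residual coordinates. The measure $\mu_n=\E\hmu$ has $\nu$-density
\[
r_n(x,v)=\one\{|v|\le K_n\}\,\bar F_k\{x+\Delta(v)\}\,G_n(x,v).
\]
Here $G_n=1$ in stage 1, and $G_n=P(C\ge t+v^\top\gamma_n'\mid X=u+v^\top\alpha_n',V=v,D)$ in stage 2. Let $r$ and $\mu$ be the same objects at $(\vt_0,\vt_0',K)$. For fixed $(v,D)$, $G_n$ is a translate of a bounded measurable function, and translation is continuous in $L^1_{\rm loc}$. The Lebesgue integral of $r_n$ over a bounded box $B$ is at most the length of the time side of $B$. Dominated convergence gives
\begin{equation}\label{eq:tv}
\int_B(1+|v|^2)\,|r_n-r|\,d\nu\to0 .
\end{equation}
Let $m(x)$ be the conditional mean of $v$ given $x$ under $\mu$. When $\vt_0'=\vt_0$ and $K=\infty$, it is the function $m_k$ in \eqref{eq:S}.

\begin{lemma}\label{lem:proj}
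Let $B$ be a bounded dyadic box, let $m^0(x)$ be continuous, and let $\hat V=V-\tV$ denote the fitted values. Then
\[
\|(\hat V-m^0)\one_B\|_{L^2(\hmu)}\le\|(m-m^0)\one_B\|_{L^2(\mu)}+o_p(1).
\]
If $K_n$ is constant, the $o_p(1)$ term exceeds any fixed positive number with probability $O(n^{-4\eta})$.
\end{lemma}

\begin{proof}
For large $n$, $B$ is a union of bricks, and the risk-set regressions define an orthogonal projection $\hat\Pi$ in $L^2(\one_B\hmu)$. Put $v^A=v\one\{|v|\le A\}$. Let $m_n^A$ and $m^A$ be its conditional means given $x$ under $\mu_n$ and $\mu$. In this $L^2$ norm,
\[
\|\hat V-m^0\|\le\|\hat\Pi(v^A-m_n^A)\|+\|m_n^A-m^0\|+\|v-v^A\|+\|m^0-\hat\Pi m^0\| .
\]

For fixed $t$, condition on the membership of the risk sets and on the $W_i$ in them. The variables $V_i^A-m_n^A(W_i,t)$ are then independent, centered and bounded. The projection has rank $O(n^{1-4\eta})$, so the square of the first term has expectation $O(n^{-4\eta})$.

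The square of the second term is an average of bounded i.i.d.\ variables. Its mean tends to $\int_B|m^A-m^0|^2d\mu$, by \eqref{eq:tv} and the bound $\int_B|m_n^A-m^A|\,d\mu\le2A\int_B|r_n-r|\,d\nu$.

The square of the third term has mean tending to $\int_B|v-v^A|^2d\mu$. This quantity also bounds $\int_B|m-m^A|^2d\mu$, and it vanishes as $A\to\infty$. The fourth term tends to zero deterministically, by uniform continuity of $m^0$ on $B$.

Letting $n\to\infty$ and then $A\to\infty$ proves the first claim. For the second, take $A=K$ and apply the inequalities of Markov and Chebyshev.
\end{proof}

Let $V'$ be a conditionally independent copy of $V$ given $D$. By (A1), the matrix
\[
\E\big[(V-V')(V-V')^\top\one\{|V|\le K,\ |V'|\le K\}\big]
\]
is positive definite for all sufficiently large $K\le\infty$. The next lemma refers to such a $K$.

\begin{lemma}\label{lem:id}
Put $\Delta_0=\vt_0'-\vt_0$. If $\Delta_0\ne0$, let $g=\lambda^{\Delta_0}-\lambda$. If $\Delta_0=0$, let $g=-\lambda\,(\phi\otimes v)^\top\kappa$ for some $\kappa\ne0$. Then $\int_B(v-m)g\,d\mu\ne0$ for some stage and some bounded dyadic box $B$.
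\end{lemma}

\begin{proof}
Let $c=(c_\alpha,c_\gamma)$ equal $\Delta_0$ in the first case and $\kappa$ in the second. If $c_\alpha\ne0$, use stage 1 and put $c_*=c_\alpha$. Otherwise use stage 2 and put $c_*=c_\gamma$. In both situations only the time coordinate is perturbed. Write $a=c_*^\top V$ and $a'=c_*^\top V'$. If all the integrals vanish, then the conditional covariance of $v$ and $g$ given $x$ is zero $\mu$-almost everywhere. Hence, for almost all $x$,
\begin{equation}\label{eq:pair}
\E\big[(a-a')\,r(x,V)\,r(x,V')\,\{g(x,V)-g(x,V')\}\mid D\big]=0 .
\end{equation}

Fix $w$. Let $q$ and $\bar Q$ be the conditional density and survival function of the error of this stage. On $\{|V|,|V'|\le K\}$, the integrand in \eqref{eq:pair} is a positive function of $w$ times $\Xi(t)j(t)$. Here $\Xi$ is the product of the two censoring survival probabilities, which is nonincreasing with $\Xi(-\infty)=1$, and
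\[
j(t)=\begin{cases}(a-a')\{q(t+a)\bar Q(t+a')-q(t+a')\bar Q(t+a)\},&\Delta_0\ne0,\\
(a-a')^2\,\bar Q(t)^2\,\lambda'(t),&\Delta_0=0.\end{cases}
\]

We claim that $\int_{-\infty}^yj\,dt>0$ for every $y\in(-\infty,\infty]$ when $a\ne a'$. In the first case, take $a>a'$ by symmetry, and let $\zeta,\zeta'$ be independent with density $q$. The integral is $a-a'$ times
\[
P\{\zeta<\zeta'+(a-a'),\ \zeta<y+a\}-P\{\zeta<\zeta'-(a-a'),\ \zeta<y+a'\}.
\]
This is positive because the events are nested and $q>0$. In the second case, $\bar Q^2\lambda'=(q\bar Q)'+2q^2$. By (A3), $q'$ is integrable for almost all $w$, so the integral equals $(a-a')^2\{q(y)\bar Q(y)+2\int_{-\infty}^yq^2\}>0$.

The function $\Xi$ is a mixture of indicators of nonempty left half-lines, so $\int\Xi j\,dt>0$ whenever $a\ne a'$. Integrating \eqref{eq:pair} over $t$ now forces $a=a'$ almost surely on $\{|V|,|V'|\le K\}$. This contradicts the choice of $K$.
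\end{proof}

Lemma~\ref{lem:id} shows that $I$ is positive definite for every $\sigma$. Take $\Delta_0=0$ and $K=\infty$. If $\kappa^\top I\kappa=0$, then $\{\phi\otimes(v-m)\}^\top\kappa=0$ $\mu$-almost everywhere in both stages. The function $g$ then depends on $x$ alone, so all the integrals in the lemma vanish. Hence $\kappa=0$.

\emph{Local bounds.} For the rest of this appendix let $\Delta=O(n^{-1/2})$, and allow any $K_n\le L$. By (A4), translating $(u,t)$ by $O(n^{-c})$, for any $c>0$, changes $\lambda_k$ and $f_k$ by a factor $1+o(1)$ uniformly on $B_n$. For $f_1$ this uses $|\partial_u\log f_1|\le|\phi_1|+\lambda_1$. Likewise $\lambda$ varies by a factor $1+n^{-\eta+o(1)}$ at most within a brick. Thus, for large $n$ and every $\omega\ge0$ that is constant on bricks,
\begin{equation}\label{eq:contr}
\int_{B_n}\omega|\tV|^2\lambda^\Delta\,d\hmu\le2\int_{B_n}\omega|v|^2\lambda^\Delta\,d\hmu .
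\end{equation}
For any translation $a(v)$ of $(u,t)$ of size $O(n^{-c})$, we have $\lambda^\Delta r_n\le2f_k\{x+a(v)\}$ on $B_n$. Changing variables gives, for $A\ge0$,
\begin{equation}\label{eq:tail}
\int_{B_n\cap\{|x|_\infty\ge A\}}|v|^2\big[1+|\phi\{x+a(v)\}|^2\big]\lambda^\Delta\,d\mu_n
\le2\,\E\big[|V|^2(1+|\phi|^2)\one\{|(D,e,\xi)|_\infty\ge A-1\}\big].
\end{equation}
By \eqref{eq:mom}, the right side is finite and tends to zero as $A\to\infty$. Finally,
\begin{equation}\label{eq:gn}
\lambda^\Delta-\lambda=-\lambda^\Delta g_n^\top\Delta,\qquad
g_n(x,v)=\int_0^1\frac{(\lambda\phi)\{x+y\Delta(v)\}}{\lambda^\Delta(x,v)}\,dy\otimes v .
\end{equation}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Here $\Delta=O(n^{-1/2})$ and $K_n=L$. Fix a stage and a half of the sample.

\emph{Step 1: the weights.} Let $E_n$ be the union of the bricks on which $\hat\phi$ is given by the difference quotient, and put $\phi_\tau=-\nabla_\tau\log\lambda$. We show that
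\begin{equation}\label{eq:w}
\sup_{E_n}|\hat\phi-\phi_\tau|=o_p(1),\qquad\int_{B\setminus E_n}|v|^2d\mu_n=o_p(1)\quad\text{for bounded }B .
\end{equation}

For $x$ in a brick, the compensator of the training event count equals the time at risk multiplied by $\lambda(x)\{1+O(n^{-\eta+o(1)})\}$. Let $\Gamma_j$ be the arrival times of a unit Poisson process. If the count is $j$, the Poisson representation places the compensator in $[\Gamma_j,\Gamma_{j+1})$. Chernoff's bound gives
\[
P\big(|\Gamma_j/j-1|>n^{-\eta/2}\text{ for some }j\ge n^{2\eta}\big)\le\sum_{j\ge n^{2\eta}}2\exp(-jn^{-\eta}/8)=o(1/n).
\]
By a union bound, with probability tending to one, $|\log\hat\lambda-\log\lambda|=O(n^{-\eta/2})$ on all reliable bricks. Dividing by $\tau\asymp n^{-\eta/4}$ proves the first part of \eqref{eq:w}.

The bricks with expected event count below $2n^{2\eta}$ have total $\lambda^\Delta\mu_n$-mass at most $n^{-\eta+o(1)}$. Each other brick is reliable with probability $1-O(n^{-2\eta})$, by Chebyshev's inequality. On bounded sets of $(x,v)$, $\lambda^\Delta$ is bounded away from zero. By \eqref{eq:tv}, the unreliable bricks in any bounded box therefore have $(1+|v|^2)\mu$-mass $o_p(1)$. The same holds for their translates by $\tau$ in $u$ or $t$, because $\mu$ has a density in those coordinates and translation is continuous in $L^1$. A further use of \eqref{eq:tv} proves the second part of \eqref{eq:w}.

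Each component of $\phi_\tau$ is an average of translates of the same component of $\phi$. Hence $\phi_\tau\to\phi$ uniformly on bounded sets, and $\sup|\hat\phi|\le n^{o(1)}$ with probability tending to one. By \eqref{eq:bias} and $\rho>1/2$, $\mathsf B=o_p(\sqrt n)$.

\emph{Step 2: the integrands.} Let $\|\cdot\|_n$ and $\|\cdot\|$ be the norms of $L^2(\lambda^\Delta\hmu)$ and $L^2(\lambda\mu)$. Put $\hat b=\hat\phi\otimes\tV$ and $b=\phi\otimes(v-m)$. We claim that, for every continuous compactly supported $b^0(x,v)$,
\begin{equation}\label{eq:approx}
\|\hat b-b^0\|_n\le\|b-b^0\|+o_p(1),\qquad
\|g_n\one_{B_n}-b^0\|_n\le\|\phi\otimes v-b^0\|+o_p(1).
\end{equation}

Take a large dyadic box $B$ containing the $x$-support of $b^0$. By \eqref{eq:contr} and \eqref{eq:w}, with probability tending to one,
\[
\|\hat b\one_{B^c}\|_n^2\le4\int_{B_n\setminus B}(1+|\phi_\tau|^2)|v|^2\lambda^\Delta\,d\hmu .
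\]
By Jensen's inequality and \eqref{eq:tail}, the expectation of the right side is arbitrarily small for large $B$. On $B$, write
\[
\hat b-b^0=(\hat\phi-\phi)\otimes\tV+\phi\otimes(m^0-\hat V)+\{\phi\otimes(v-m^0)-b^0\}.
\]
The first term has norm $o_p(1)$, by \eqref{eq:contr} and \eqref{eq:w} applied on $B\cap E_n$ and on $B\setminus E_n$. Choose a continuous $m^0$ close to $m$ in $L^2(\one_B\mu)$. The second term is then small by Lemma~\ref{lem:proj}. The squared norm of the third is an average of i.i.d.\ terms dominated by a multiple of $1+|V_i|^2$. By \eqref{eq:tv} and the law of large numbers, that norm converges to $\|\{\phi\otimes(v-m^0)-b^0\}\one_B\|$. Letting $m^0\to m$ and then enlarging $B$ proves the first inequality.

The second inequality follows in the same way. On $B$ we have $|g_n-\phi\otimes v|=o(1)|v|$ uniformly in $|v|\le L$, and \eqref{eq:tail} controls the complement.

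\emph{Step 3: drift and information.} Continuous compactly supported functions are dense in $L^2(\lambda\mu)$, and their empirical inner products converge. By \eqref{eq:approx} and the Cauchy--Schwarz inequality,
\[
\int\hat b\,g_n^\top\lambda^\Delta d\hmu\xrightarrow{p}\int b\,(\phi\otimes v)^\top\lambda\,d\mu=\int bb^\top\lambda\,d\mu=:I_k .
\]
Thus $\mathsf A=-n'I_k\Delta+o_p(\sqrt n)$ by \eqref{eq:gn}.

The compensator of $\sum_i\int|\hat b-b^0|^2dN_i$ is $n'\|\hat b-b^0\|_n^2$. Lenglart's inequality, \eqref{eq:approx} and the law of large numbers for $b^0b^{0\top}$ give $\sum_i\int\hat b\hat b^\top dN_i/n'\xrightarrow{p}I_k$. The two stages in \eqref{eq:S} are uncorrelated, so $I=I_1+I_2$. Summing over stages and halves yields $\hat I(\vt_n')\xrightarrow{p}I$ and a total drift of $-nI\Delta+o_p(\sqrt n)$.

\emph{Step 4: the martingale term.} The predictable variation of $\mathsf M-\sum_i\int b^0dM_i$ has trace $n'\|\hat b-b^0\|_n^2$. Expressed in the residuals at the true value $\vt_n$, the integrand of $\int b^0dM_i$ becomes $b^0\{x-\Delta(v),v\}$. This differs from $b^0(x,v)$ by $o(1)$ uniformly, and each subject has at most one event. Replacing the trial value by the true value therefore changes $\sum_i\int b^0dM_i$ by $o_p(\sqrt n)$.

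Choose continuous compactly supported $b_k^j\to b_k$ in $L^2(\lambda_k\mu)$ as $j\to\infty$. Put
\[
\mathcal Z_n^j=n^{-1/2}\sum_{i=1}^n\sum_k\int b_k^j\,dM_{ki},
\]
computed at $\vt_n$. Let $\mathsf M(\vt_n')$ be the sum of the four martingale terms. By Lenglart's inequality and \eqref{eq:approx}, for every $a>0$,
\[
\lim_{j\to\infty}\limsup_{n\to\infty}P\{|n^{-1/2}\mathsf M(\vt_n')-\mathcal Z_n^j|>a\}=0 .
\]
This also holds for $\vt_n'=\vt_n$, where $\mathsf A=0$. Hence $n^{-1/2}\mathsf M(\vt_n')=\mathcal Z_n+o_p(1)$.

The summands of $\mathcal Z_n^j$ are bounded, centered and i.i.d. By \eqref{eq:tv}, their covariance tends to $\sum_k\int b_k^jb_k^{j\top}\lambda_k\,d\mu$, which tends to $I$ as $j\to\infty$. The central limit theorem gives $\mathcal Z_n\xrightarrow{d}\mathcal N(0,I)$. If $\vt_n\equiv\vt_0$, the isometry gives $\E|\mathcal Z_n^j-n^{-1/2}\sum_iS_i|^2=\sum_k\|b_k^j-b_k\|^2\to0$. Together with \eqref{eq:dec} and Step 3, this proves the lemma.\qed

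\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

\emph{The criterion near the true value.} Let $\vt_n'$ be a grid point nearest to $\vt_n$. By \eqref{eq:contr} and \eqref{eq:tail} with $A=0$, both $\E\|\tV\one_{B_n}\|_n^2$ and $\E\|g_n\one_{B_n}\|_n^2$ are bounded uniformly in $K_n\le L$. Hence $\E|\mathsf M|^2=O(n)$ and, by \eqref{eq:gn}, $\E|\mathsf A|=O(\sqrt n)$, uniformly over the indices $l$ in the criterion. With \eqref{eq:bias}, this gives $\mathcal C(\vt_n')=O_p(\sqrt n)$.

\emph{A uniform lower bound on the drift.} Fix a group, and let $\mathsf A_l$ be the drift term for $(B^l,K^l)$. We claim that there is an integer $l_0$ with the following property. For all $n\ge l_0$ and every trial value in $\Theta$, some nonrandom $l\le l_0$ satisfies
\begin{equation}\label{eq:claim}
P(|\mathsf A_l|<n'|\Delta|/l_0)\le n^{-\eta}.
\end{equation}
Here $l$ ranges over the indices in the criterion, which eventually include every fixed $l$.

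Suppose not. Then there are $n_j\to\infty$ and trial values, necessarily with $\Delta\ne0$, such that \eqref{eq:claim} with $l_0=j$ fails for all $l\le j$. Pass to a subsequence along which $\Delta\to\Delta_0$ and $\Delta/|\Delta|\to\kappa$. On bounded sets of $(x,v)$, the function $(\lambda^\Delta-\lambda)/|\Delta|$ converges uniformly to a positive multiple $\bar g$ of the function $g$ in Lemma~\ref{lem:id}. That lemma provides a fixed $l$ for which
\[
a_l=\int_{B^l}(v-m)\,\bar g\,d\mu\ne0,
\]
where $\mu$ and $m$ refer to $K=K^l$.

Write $\tV=(v-m^0)+(m^0-\hat V)$, with $m^0$ continuous and close to $m$. Apply Chebyshev's inequality to the first part, and Cauchy--Schwarz and Lemma~\ref{lem:proj} to the second. We obtain
\[
P\big\{|\mathsf A_l/(n'|\Delta|)-a_l|>|a_l|/2\big\}=O(n^{-4\eta}).
\]
For large $j$, this contradicts the failure of \eqref{eq:claim}. The claim follows, and one $l_0$ serves for all the groups.

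\emph{A union bound.} For $l\le l_0$, we have $\E|\mathsf M|^2=O(n)$ uniformly over $\Theta$, since $\lambda^\Delta$ is bounded on $B^l\times\{|v|\le K^l\}$. Fix $a>0$ and write $\varrho=\sqrt n|\Delta|$. By \eqref{eq:bias}, \eqref{eq:claim} and Chebyshev's inequality, there are constants $c_1,\varrho_0$ such that, for large $n$ and $\varrho\ge\varrho_0$, the sum for a given group is at most $a\sqrt n$ with probability at most $n^{-\eta}+c_1\varrho^{-2}$. The groups are independent, so
\[
P\{\mathcal C(\vt_n+\Delta)\le a\sqrt n\}\le(n^{-\eta}+c_1\varrho^{-2})^{n_0}.
\]
The grid has dimension $2p$ and $O(n^p)$ points. For $\varrho_1\ge\varrho_0$, the sum of this bound over the points with $\varrho\ge\varrho_1$ is
\[
O(n^{p-\eta n_0})+O(\varrho_1^{2p-2n_0}).
\]
Since $n_0>p/\eta>p$, this is arbitrarily small for large $n$ and $\varrho_1$. The minimum of $\mathcal C$ is $O_p(\sqrt n)$ by the first paragraph, and the lemma follows.\qed

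\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

Positive definiteness of $I$ was shown after Lemma~\ref{lem:id}. For each $a$, the number of grid points within $a/\sqrt n$ of $\vt_n$ is bounded. Lemma~\ref{lem:lin} holds along every nonrandom sequence of these points, and hence for all of them simultaneously. By Lemma~\ref{lem:pilot} it holds at $\tilde\vt$. Thus $\hat I\xrightarrow{p}I$ and
\[
\sqrt n(\hat\vt-\vt_n)=\sqrt n(\tilde\vt-\vt_n)+\hat I^{-1}\{\mathcal Z_n-I\sqrt n(\tilde\vt-\vt_n)\}+o_p(1)=I^{-1}\mathcal Z_n+o_p(1).
\]

If $\alpha_Z\ne0$, then $J$ has full column rank, and $\bar\theta-\theta_0=O_p(n^{-1/2})$ by the delta method. Substituting $\vt(\bar\theta)=\vt_0+J(\bar\theta-\theta_0)+O_p(1/n)$ into the last line of Algorithm~\ref{alg} gives
\[
\sqrt n(\hat\theta-\theta_0)=\Sigma J^\top I\sqrt n(\hat\vt-\vt_0)+o_p(1)=\Sigma J^\top\mathcal Z_n+o_p(1).
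\]
This proves the theorem. Consistency of the variance estimator follows from that of $\hat I$ and $\hat J$.

For the coverage statement, compactness reduces the problem to convergent sequences $\theta_n$. Along such a sequence, $P_{\beta_{1n}}\vt_n=0$, and $P_{\beta_{1n}}$ converges to a matrix of full row rank. The first part of the theorem gives $\mathrm{AR}(\beta_{1n})\xrightarrow{d}\chi^2_{\dim Z}$.\qed

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

(a) We use the convolution theorem \citep[Theorem~25.20, Lemmas~25.23 and~25.25]{vdv}. If the tangent set is linear and the efficient information is nonsingular, then the limit law of any regular estimator is a convolution of the centered normal law whose covariance is the inverse information with another law. Moreover, an estimator that is asymptotically linear in the efficient influence function is regular. By Appendix~\ref{app:score}, the efficient information is $J^\top IJ$ and the efficient influence function is $\Sigma J^\top S$. Theorem~\ref{thm:main} completes the argument.

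(b) Consider any direction in the cTSLS parameter space, with induced derivatives $\dot\mu_X,\dot\mu_Y$ and $\dot\beta_1$. The identity $\mathbf A^{-1}\mathbf A=\mathrm{Id}$ says that $\E(k_1\dot\mu_X+k_2\dot\mu_Y)=\dot\beta_1$. Hence $k_1$ and $k_2$ are orthogonal to $(1,D)$, and
\begin{equation}\label{eq:k}
\big(\E k_1V^\top,\ \E k_2V^\top\big)J\dot\theta=\dot\beta_1\quad\text{for all }\dot\theta .
\end{equation}
This orthogonality justifies the two sufficient conditions given after the theorem: in each case $\E(k_j\mid D)$ is affine in $D$, and therefore zero.

We have $\E(Y^*\mid X,Y,V,D)=Y$, and the last term of \eqref{eq:psi} has conditional mean zero. Therefore
\[
\E(\psi\mid X,Y,V,D)=k_1\{e-\E(e\mid D)\}+k_2\{\xi-\E(\xi\mid D)\}.
\]
By (A1) and $\E(k_j\mid D)=0$, $\psi$ is orthogonal to every square-integrable $g(D,e,\xi)$. It is thus orthogonal to \eqref{eq:nuis}, and hence to $\dot\ell-S$. Integration by parts shows that $\E\{(e,\xi)^\top\ell^\top\mid D\}$ is the identity matrix, so
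\[
\E(\psi S^\top)=\E\{\psi(\ell\otimes V)^\top\}=\big(\E k_1V^\top,\ \E k_2V^\top\big).
\]
Let $\psi_0$ be the $\beta_1$ component of $\Sigma J^\top S$. By \eqref{eq:k}, $\E(\psi\psi_0)=\Sigma_{\beta_1\beta_1}=\E\psi_0^2$. Consequently
\[
\E\psi^2=\Sigma_{\beta_1\beta_1}+\E(\psi-\psi_0)^2 .
\]

Suppose that equality holds, so that $\psi=\psi_0$. Since $C$ is independent of $(X,Y,V,D)$, we have $\E(\psi_0\mid C,V,D)=0$. Write $\bar F_Y(t)=P(Y>t\mid V,D)$, which is positive, and let $\Lambda_G$ be the cumulative hazard of $C$. Use the identities
\[
Y^*-Y=\int_{-\infty}^Y\Big\{\frac{\one\{C>t\}}{\bar G(t)}-1\Big\}dt,\qquad d(1/\bar G)=d\Lambda_G/\bar G,
\]
together with Fubini's theorem and the martingale property of $M^C$. For every $y$ they give
\[
0=\E(\psi\mid V,D,C>y)=\int_{(-\infty,y]}\Big\{\frac{k_2}{\bar G(t)}\int_t^\infty\bar F_Y(s)\,ds-\chi(t)\bar F_Y(t)\Big\}d\Lambda_G(t).
\]
For almost every $(V,D)$, the nonrandom function $\chi$ must therefore have the sign of $k_2(V,D)$, $\Lambda_G$-almost everywhere. But $\E k_2=0$, and $\E(k_2\alpha^\top V)=1$ by \eqref{eq:k}, so $k_2$ takes both signs with positive probability. Hence $\Lambda_G=0$, that is, $P(C<\infty)=0$.\qed

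\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\emph{A complete submodel.} Let $D$ be uniform on $[0,1]^d$, let $Z=\pm1$ with equal probabilities, and let $e,e'$ be standard normal, all independent. Put $W=(D,e)$ and
\[
X=Z+e,\qquad Y=\beta_1Z+g(W)+e',\qquad\beta_1\in[-1,1].
\]
Here $g$ ranges over the Banach space of functions on $\R^{d+1}$ that have continuous $\partial_ug$ and globally bounded coordinatewise H\"older-$s_j$ norms. Given $(W,Z)$, which is a one-to-one function of $(X,Z,D)$, draw $C$ independently of $e'$ from an arbitrary distribution on $(-\infty,\infty]$. All these laws satisfy (A1)--(A4), because $\lambda_2$ is the standard normal hazard evaluated at $t-g(w)$.

Measure the distance between censoring mechanisms by the total variation distance between the laws of $(W,Z,C)$. The triples consisting of $\beta_1$, $g$ and a censoring mechanism form a complete metric space $\mathcal M$. The law of $O$ is continuous on $\mathcal M$ in total variation.

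Put $\Delta=n^{-b}$, and suppose that $\check\beta_n-\beta_1=o_p(\Delta)$ at every point of $\mathcal M$. Then the sets
\[
\mathcal M_j=\big\{P(|\check\beta_n-\beta_1|>\Delta/3)\le1/4\ \text{ for all }n\ge j\big\}
\]
cover $\mathcal M$. They are closed, by continuity in total variation and Fatou's lemma. By Baire's theorem, one of them contains a ball. Denote its center by $\beta^0$, $g^0$ and a censoring time $C^0$. We may assume $|\beta^0|<1$.

\emph{Two mixtures inside the ball.} Fix a small $a>0$. Tile $\R^{d+1}$ by rectangles with sides $(\Delta\log n)^{1/s_j}$, and attach a sign $\zeta\in\{-1,1\}$ to each. Let $\varphi\in C_c^\infty\{(0,1)^{d+1}\}$ take values in $[0,1]$ and equal one on $[a,1-a]^{d+1}$. Rescale it to each rectangle, and call the image of $[a,1-a]^{d+1}$ the core of that rectangle. Let $\varphi_\zeta$ be the sum of the signed rescaled bumps.

Given $(W,Z)$, and independently of $(Y,C^0)$, draw $A\in\{0,1\}$ with
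\[
P(A=1\mid W,Z)=(1-a)(1+a\zeta Z)\,\one\{W\text{ lies in a core}\},
\]
where $\zeta$ is the sign of the rectangle containing $W$. Set $C=C^0$ if $A=1$, and $C=-n$ otherwise. With this censoring, consider
\[
\mathcal H_0:\ (\beta_1,g)=(\beta^0,g^0),\qquad
\mathcal H_1:\ (\beta_1,g)=(\beta^0+\Delta,\ g^0-\Delta\varphi_\zeta/a).
\]
The censoring mechanism has moved by at most $P(A=0)\le2(d+2)a+o(1)$. For fixed $a$, the norm of $\Delta\varphi_\zeta/a$ is $O(1/\log n)$. Thus, for $a$ small and $n$ large, both laws lie in the ball for every choice of signs. Now make the signs independent and uniform, and let $\bar P_0,\bar P_1$ be the resulting mixture laws of the sample. The test that rejects when $\check\beta_n>\beta^0+\Delta/2$ has both error probabilities at most $1/4$. Hence
\begin{equation}\label{eq:sep}
\|\bar P_0-\bar P_1\|_{\rm TV}\ge1/2\quad\text{for all large }n.
\end{equation}

\emph{The mixtures merge.} With probability tending to one, all $Y_i$ exceed $-n$. The sample is then a function of $(W_i,Z_i,C_i^0,A_i,A_iY_i)_{i\le n}$, so it suffices to compare the laws of these variables. Condition on $(W_i,Z_i,C_i^0)_{i\le n}$, whose law is the same under both hypotheses. Different rectangles are then independent. The squared Hellinger distance is at most the sum of their contributions.

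Suppose that a rectangle contains one subject. The law of $A$ is the same under both hypotheses. Given $A=1$, the sign has probabilities $(1+a\zeta Z)/2$, and so has mean $aZ$. The residual $Y-\beta^0Z-g^0(W)$ is standard normal under $\mathcal H_0$. Under $\mathcal H_1$ it is shifted by $\Upsilon=\Delta(Z-\zeta/a)$, which is $O(\Delta)$ and has mean zero. With $\Upsilon'$ an independent copy, the chi-squared divergence is
\[
\E\exp(\Upsilon\Upsilon')-1=O(\Delta^4).
\]

Suppose that a rectangle contains $j\ge2$ subjects. Revealing its sign can only increase the distance. Given the sign, the $A_i$ have the same law under both hypotheses, and the outcomes differ by normal shifts of size $O(\Delta)$. The contribution is therefore $O(j\Delta^2)$.

The density of $W$ is bounded, and each rectangle has volume $(\Delta\log n)^\sigma$. The expected number of subjects who share a rectangle is thus $O\{n^2(\Delta\log n)^\sigma\}$. Altogether, the squared Hellinger distance is
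\[
O\big\{n\Delta^4+n^2\Delta^{2+\sigma}(\log n)^\sigma\big\}.
\]
This tends to zero because $b>1/4$ and $b>2/(2+\sigma)$, which contradicts \eqref{eq:sep}.\qed

\end{appendices}
\end{document}
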